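# Near-Minimum-Perimeter Decomposition of Arbitrary Grid Domains in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-perimeter problem asks for a division of a grid domain among processors, each receiving a prescribed number of cells, so that the total perimeter of the tiles is least. Tiles need not be connected. We show that in two and three dimensions, for each fixed $\varepsilon>0$, an assignment within a factor $1+\varepsilon$ of the optimum can be found deterministically in time polynomial in the number of cells. The domain may have any shape, the number of processors and their loads are arbitrary, and every load is met exactly. The algorithm also supplies a lower bound that is tight to the same factor on every domain. No fully polynomial scheme exists unless P = NP. In each fixed higher dimension we obtain the same accuracy in quasi-polynomial time.

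## 1 Introduction

When a computation on a grid is distributed among processors, data must be exchanged wherever two adjacent cells have different owners. Yackel and Meyer [18] measured this communication by the total perimeter of the processors' tiles. They found the least perimeter of a tile of given area, summed it over the processors to obtain a lower bound, and exhibited domains on which the bound is attained.

That bound ignores the domain. In figure 1, three processors have four cells each and the bound is 24. The domain contains no $2\times2$ square, so the optimum is 30.

```
1 . . 3
1 . . 3
1 . . 3
1 . . 3
2 2 2 2
```
Figure 1: A domain whose shape forces extra perimeter

Yackel and Meyer closed by asking for near-optimal algorithms for arbitrary domains and numbers of processors, for lower bounds that reflect the shape of the domain, and for extensions to three dimensions. This paper answers the three questions with a polynomial-time approximation scheme for their problem in the plane and in space.

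Earlier guarantees of near-optimality rely on special domains. Closed-form solutions appear in Yackel, Meyer and Christou [19]. Stripe constructions for rectangles and boxes are analyzed by Christou and Meyer [5], Martin [14], Gunawardena and Meyer [10], and Hettle *et al* [11]. Beaumont *et al* [3] treat unequal loads on a square. On general domains, separator arguments (see Steurer [15] and lemma 5 below) give a constant factor. To our knowledge no approximation scheme has been published for general domains, even in the plane with equal loads.

Work on graph partitioning counts only the interior borders. This objective has the same minimizers but is much harder to approximate. With exact balance it admits no finite ratio on general graphs [1], and no ratio $n^{\alpha}$ with $\alpha<1/2$ on $n$-cell planar grids without holes [6], unless P = NP. A ratio $O(\log n)$ is known if the loads may be exceeded by a factor $1+\varepsilon$ [7]. Our result shows that this hardness of approximation disappears on grids once the domain boundary is counted, as it is in [18].

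We use a shifted hierarchy of boxes and a dynamic program, in the manner of Arora [2]. Three obstacles have to be overcome. In space, the tile borders meet the wall of a box in curves, which need a short description. The loads may span logarithmically many scales, each with its own counting constraints. Finally, the largest tiles are too few for those constraints to be rounded, and have too many possible positions to be enumerated directly.

### 1.1 Overview

In §2 we state the problem and the results. §3 gives lower bounds and shows how to repair small errors in the loads. In §4 we rearrange an optimal assignment so that its large tiles have one of polynomially many outlines. §5 gives short descriptions of the labels on a wall. §6 treats the small tiles by dynamic programming, and §7 assembles the algorithm. Open questions are collected in §8.

## 2 Problem Statement

The *cells* are the points of $\mathbb Z^d$, $d\ge2$, and a *face* is a pair of cells at distance 1. The perimeter $\mathcal P(T)$ of a finite set $T$ is the number of faces with exactly one cell in $T$.

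**Given:** a domain $\Omega\subset\mathbb Z^d$, as a list of its $n$ cells, and positive integer loads $A_1,\dots,A_N$ with sum $n$.

**Find** a partition of $\Omega$ into tiles $T_1,\dots,T_N$ (an *assignment*) that

$$\text{minimizes}\quad \mathcal C=\sum_p\mathcal P(T_p)\qquad\text{s.t.}\quad |T_p|=A_p\quad(p=1,\dots,N).$$

As in [18], the cells of a processor need not be connected. Let $\kappa$ be the number of faces between different tiles, and put

$$\beta=\frac{d-1}{d},\qquad B=\mathcal P(\Omega),\qquad W=\sum_pA_p^\beta .$$

Then $\mathcal C=B+2\kappa$. The optimal values are denoted by $\mathcal C^*$ and $\kappa^*$.

**Theorem 1** *Fix $d\in\{2,3\}$ and $\varepsilon>0$. There is a deterministic algorithm, with running time polynomial in $n$, that for every domain and all loads finds an assignment with*

$$\mathcal C\le(1+\varepsilon)\,\mathcal C^*\qquad\text{and}\qquad\kappa\le\kappa^*+\varepsilon(B+W).$$

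**Corollary 2** *Fix $d\in\{2,3\}$ and $\varepsilon,\delta>0$. A lower bound on $\mathcal C^*$ that is at least $\mathcal C^*/(1+\varepsilon)$ can be computed in polynomial time. On instances with $B\le(1-\delta)2dW$, an assignment with $\kappa\le(1+\varepsilon)\kappa^*$ can be found in polynomial time.*

The degree of the polynomial depends on $\varepsilon$. A standard reduction shows that the dependence on $1/\varepsilon$ cannot be polynomial.

**Lemma 3** *Unless P = NP, the guarantee of theorem 1 cannot be achieved in time polynomial in $n$ and $1/\varepsilon$.*

Proof: Since $\mathcal C\le2dn$ is an integer, such an algorithm would solve the problem exactly. Take an instance of the strongly NP-complete problem 3-Partition [8], with $3q$ numbers and target $K$. Use the numbers as loads, and let $\Omega$ consist of $q$ separate rows of $K$ cells. An assignment divides the rows into $q+\kappa$ segments. Thus $\kappa^*\ge2q$, with equality if and only if the instance is solvable. ∎

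We use the following conventions. The letter $c$ denotes constants that depend only on $d$. Constants in $O(\cdot)$, and degrees of polynomials, may also depend on $\varepsilon$. We take $\varepsilon\le1/4$ to be a power of two. By translating components, we may assume that $\Omega$ lies in a cube of side $2n$.

For a function $h$ on cells, a face is *broken* if its two cells have different values. Let $b(h)$ count the broken faces, and $b(h,V)$ those with both cells in $V$. Let $\|h-h'\|$ count the cells where $h\ne h'$. A *labeling* is a function $g$ on $\mathbb Z^d$ that takes the special value $\bot$ exactly outside $\Omega$. We write $\kappa(g)=b(g,\Omega)$, so that $b(g)=B+\kappa(g)$. Merging labels never increases $\kappa(g)$.

## 3 Lower Bounds and Load Repair

### 3.1 Isoperimetric Bounds

The Loomis–Whitney inequality [13] gives $\mathcal P(T)\ge2d|T|^\beta$, so $\mathcal C^*\ge\max\{B,2dW\}$. Errors will be measured against

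$$Z=B+\sum_p\lceil A_p^\beta\rceil .$$

We have $n^\beta\le Z\le(2d+1)n$ and $Z\le B+2W\le2\mathcal C^*$. After rescaling $\varepsilon$, theorem 1 therefore follows if we can find an assignment with

$$\kappa\le\kappa^*+c\varepsilon Z. \tag{1}$$

**Lemma 4** *Let $h$ be a function on a cube $V\subset\mathbb Z^m$ of side $\ell$, and let $b=b(h,V)$. The number of cells of $V$ not having the most frequent value is at most $2\ell b$. If $m\ge2$, it is also at most $(2b)^{m/(m-1)}$.*

Proof: Bollobás and Leader [4] show that a nonempty $T\subset V$ with $|T|\le|V|/2$ has at least $\min_{1\le k\le m}k|T|^{1-1/k}\ell^{m/k-1}$ faces to $V\setminus T$. This is at least $|T|^{1-1/m}\ge|T|/\ell$. Apply this to every level set of $h$ except a largest one. Their face counts sum to at most $2b$. ∎

### 3.2 Repairing the Loads

**Lemma 5** *Given a finite $U\subset\mathbb Z^d$ and an integer $0\le v\le|U|$, one can find in polynomial time a set $T\subset U$ of $v$ cells with at most $cv^\beta$ faces to $U\setminus T$.*

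Proof: The case $v\le1$ is trivial. Otherwise let $\ell=\lfloor(v/2)^{1/d}\rfloor$. One of the $\ell$ diagonal shifts of the grid of cubes of side $\ell$ cuts at most $d|U|/\ell$ faces inside $U$. Order the resulting parts of $U$ by increasing number of cut faces per cell, and take the longest initial segment with at most $v$ cells. It has at least $v/2$ cells, and at most $2dv/\ell\le cv^\beta$ faces to the rest of $U$. Remove it and repeat with the remaining demand. The costs form a geometric series. ∎

Carving out the tiles one at a time shows that $\kappa^*\le cW$. Hence an optimal assignment $g^*$, viewed as a labeling, has $b(g^*)\le cZ$.

We now fix the scales. Put

$$\eta=\varepsilon^3,\qquad M=\eta^{-d},\qquad L=\lceil\log_2n\rceil .$$

Let $S$ be the largest power of two with $S^{d-1}\le\eta Z/(M^2L)$, and let $r=\eta S$. Instances of bounded size can be solved by enumeration, so we assume $r\ge1$. Then

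$$Z/r^{d-1}=O(L),\qquad 1+\log_2S\le cL. \tag{2}$$

For each processor $p$, take the power of two in the interval $[A_p^{1/d}/\varepsilon,\;2A_p^{1/d}/\varepsilon)$. If it is at most $S$, call $p$ *small* and let $s_p$ be this power. Otherwise call $p$ *large* and let $s_p=S$. For a labeling $g$ of $\Omega$ by processors and a spare label $0$, define

$$\Delta(g)=\sum_p\frac{\bigl||g^{-1}(p)|-A_p\bigr|}{s_p}.$$

**Lemma 6** *There is a positive integer $\lambda\le c\varepsilon^{-2}$, depending only on $d$ and $\varepsilon$, such that every such $g$ can be converted in polynomial time into an assignment with*

$$\kappa\le\kappa(g)+\tfrac{\lambda}{2}\Delta(g)+c\varepsilon Z .$$

Proof: By lemma 5, carve each surplus out of its tile and label it $0$. Then carve each deficit out of the cells labeled $0$. A processor with error $v$ costs at most $cv^\beta$. If $v\le\varepsilon^{1/\beta}A_p$, then $v^\beta\le\varepsilon A_p^\beta$. Otherwise $v^{1/d}\ge\varepsilon A_p^{1/d}\ge\varepsilon^2s_p/2$, and so $v^\beta\le2\varepsilon^{-2}v/s_p$. ∎

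Since $\lambda\eta\le c\varepsilon$, an error of $c\eta Z$ in $\Delta$ is affordable.

## 4 Large Tiles

Divide $\mathbb Z^d$ into *blocks*, the cubes of a fixed grid of side $r$. For a labeling $g$, let $g^{\rm lg}$ agree with $g$ where $g$ is a large processor, and be $0$ elsewhere.

**Definition 7** *A* sketch *is a function $\tau$ on $\mathbb Z^d$ whose values are large processors or $0$, which is constant on blocks and is $0$ on blocks disjoint from $\Omega$. Its* imbalance *is $I(\tau)=\sum_{p\text{ large}}\bigl||\tau^{-1}(p)|-A_p\bigr|$.*

**Theorem 8** *A list of sketches with the following property can be computed in polynomial time. For some $\tau$ in the list there is a labeling $g$ by processors and $0$ such that*

$$\kappa(g)\le\kappa^*+c\varepsilon Z,\qquad \|g^{\rm lg}-\tau\|+I(\tau)\le crZ,\qquad \sum_{p\text{ small}}\frac{\bigl||g^{-1}(p)|-A_p\bigr|}{s_p}\le c\eta Z .$$

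The proof occupies this section. Only $O(L)$ blocks contain much of the border of $g^*$, but naming them may take more than $O(L)$ bits. We slide them until they are tied to the boundary of $\Omega$, which is known.

### 4.1 Classification of Blocks

Two blocks are *adjacent* if they share a facet, and they *touch* if they share at least a corner. Let $R^+$ be the cube of side $3r$ centered on the block $R$. Let $e(R)=b(g^*,R^+)$, and let $f(R)\le e(R)$ count the boundary faces of $\Omega$ inside $R^+$. Then $\sum_Re(R)\le cZ$. Hence one of the values $\gamma=\eta^{d-1}\varepsilon^i$, $1\le i\le1/\varepsilon$, satisfies

$$\sum\bigl\{e(R):\ \varepsilon\gamma r^{d-1}\le e(R)<\gamma r^{d-1}\bigr\}\le c\varepsilon Z. \tag{3}$$

Fix this $\gamma$. The algorithm tries all the values.

Call $R$ *marked* if $f(R)\ge\varepsilon\gamma r^{d-1}$. If $R$ is unmarked, apply lemma 4 to the indicator of $\Omega$. With at most $4\eta rf(R)<r^d/2$ exceptions, the cells of $R^+$ are all inside $\Omega$ or all outside it. Call $R$ *solid* or *void* accordingly. A solid block never touches a void one.

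A solid block is *busy* if $e(R)\ge\gamma r^{d-1}$, and *quiet* otherwise. The number $K$ of busy blocks satisfies

$$K\gamma r^{d-1}\le cZ. \tag{4}$$

By (2), there are $O(L)$ marked or busy blocks.

The *color* of a block is a most frequent value of $g^*$ on it. If $R$ is quiet, all but at most $4\eta re(R)<r^d/2$ cells of $R^+$ have the same value. This value is a processor, and it is the color of $R$ and of every block touching $R$.

A *layer* is a set of cells obtained by fixing one coordinate. We need two bounds on layers.

* If $R$ is quiet, each layer of $R^+$ has at most $3e(R)$ cells whose value is not the color of $R$.
* If $R$ is solid, each layer of $R^+$ has at most $3f(R)$ cells outside $\Omega$.

Indeed, the line of $3r$ cells through an exceptional cell, perpendicular to the layer, either contains a broken face or consists entirely of exceptional cells. For the first bound there are at most $e(R)$ lines of the first kind and, by lemma 4, at most $2e(R)$ of the second. The second bound follows in the same way from the indicator of $\Omega$.

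### 4.2 Sliding the Busy Blocks

We now distinguish a block from the *position* it occupies. A position is marked, solid or void according to its original block. In an *arrangement*, marked and void blocks stay in place, and the busy blocks occupy distinct solid positions. Every other solid position holds a *blank*, which has a color. Initially the busy blocks are in place, and each quiet block is replaced by a blank of its color.

A facet of a non-quiet block is *loose* if it originally faced a quiet block. All facets of blanks are loose. The initial arrangement has the following property.

(∗) Wherever two positions share a facet, either they hold two non-quiet blocks that were originally adjacent along the same facets, or both facets are loose and the two colors agree.

Let $X$ be the set of positions holding marked or busy blocks. A *cluster* is a component of $X$ under touching. The *hull* $\hat C$ of a cluster $C$ consists of $C$ and the finite components, under adjacency, of its complement.

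**Lemma 9** *There is an arrangement satisfying (∗), with the original number of blanks of each color, in which the hull of every cluster contains a marked position.*

Proof: Suppose $\hat C$ contains no marked position. Since solid and void positions never touch, all of $\hat C$ is solid. Let $\Gamma$ be the set of positions outside $\hat C$ that touch $C$. These are not in $X$, so they are solid and hold blanks.

Kesten's theorem states that, for every finite set $C$ connected under touching, this set $\Gamma$ is connected under adjacency (see Timár [17, Theorem 4]). By (∗), its blanks have a common color $\chi$. Every position outside $\hat C$ and adjacent to it belongs to $\Gamma$.

Translate the contents of $\hat C$ by one position in the first coordinate direction, and fill the vacated positions with blanks of color $\chi$. Equally many blanks of color $\chi$ are created and overwritten.

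Property (∗) is inherited by pairs that moved together and by pairs that were not changed. In any other pair, each of the two facets either belongs to a blank of color $\chi$ or faced one before the move. By (∗), it is loose and its owner has color $\chi$. Thus (∗) persists.

Each move increases the sum of the first coordinates of the busy blocks. There are finitely many solid positions, so the process ends. ∎

Fix this final arrangement. On each position, let $\tau_0$ be the color of its contents if that is a large processor, and $0$ otherwise. This is a sketch.

### 4.3 Moving the Labels

**Lemma 10** *There is a labeling $g_1$ by processors with*

$$\kappa(g_1)\le\kappa^*+c\varepsilon Z,\qquad \Delta(g_1)\le c\eta Z,\qquad \|g_1^{\rm lg}-\tau_0\|+I(\tau_0)\le crZ .$$

Proof: Let $Y$ be the set of positions that hold a busy block initially or finally. Then $|Y|\le2K$, and (4) gives

$$\sum_{R\in Y}f(R)\le c\varepsilon Z. \tag{5}$$

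Choose a permutation $\pi$ of $Y$ taking each busy block to its final position, and extend it by the identity. It takes the quiet blocks onto the final blank positions.

Write $R+z$ for the cell with offset $z$ in position $R$. Move the label of each cell $R+z\in\Omega$ to the first of the cells $\pi(R)+z,\ \pi^2(R)+z,\dots$ that lies in $\Omega$. This permutes the cells of $\Omega$, so it preserves every load, however small. Then, for each quiet $R$, replace the color of $R$ throughout position $\pi(R)$ by the color of the final blank there. Call the result $g_1$.

*Loads.* The replacement in $\pi(R)$ affects between $r^d-4\eta r\bigl(e(R)+f(\pi(R))\bigr)$ and $r^d$ cells. Each processor is the color of equally many quiet blocks and final blanks. The absolute load errors therefore sum to at most $c\eta rZ$. Only colors of quiet blocks are affected, and these have $A_p>r^d/2$, hence $s_p\ge r$. Thus $\Delta(g_1)\le c\eta Z$.

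*Distance from the sketch.* If a cell disagrees with the final color of its position, then either its predecessor under $\pi$ disagreed with the color of its block, or the cell lies outside $\Omega$ in a solid position. By lemma 4 there are at most $crZ$ such cells. This bounds $\|g_1^{\rm lg}-\tau_0\|$ and, with the load errors, $I(\tau_0)$.

*Broken faces.* There are three kinds of faces with both cells in $\Omega$.

(a) *Faces inside one position.* The replacements break none of these. Follow such a face backward under $\pi$ until at least one of its cells is again in $\Omega$. If both are, its two labels came from the face reached. Otherwise the face reached is a boundary face inside a position of $Y$. Distinct faces lead to distinct faces, so by (5) the increase is at most $c\varepsilon Z$.

(b) *Faces between two positions outside $Y$.* If both positions hold blanks, (∗) shows that the same replacement is made in both. If only one does, the other is marked, and (∗) shows that the replacement is trivial. If neither does, nothing changes. No new face is broken.

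(c) *Faces between two positions, at least one in $Y$.* Set aside those with a cell whose predecessor under $\pi$ is outside $\Omega$. By the second layer bound and (5), there are at most $c\varepsilon Z$ of them. In the first case of (∗), each remaining face is a copy of a distinct original face on a facet of a busy block. That original face was not used in (a) or (b).

In the second case of (∗), a broken face has a cell whose label came from a cell that disagreed with the color of its block. The latter cell lay along a facet of a quiet block $R$, on one side or the other, where $R$ is in $Y$ or adjacent to $Y$. There are at most $cK$ such blocks $R$. By the first layer bound, each accounts for at most $ce(R)$ faces. Those with $e(R)<\varepsilon\gamma r^{d-1}$ contribute at most $c\varepsilon Z$ by (4), and the rest contribute at most $c\varepsilon Z$ by (3). ∎

### 4.4 Listing the Sketches

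Proof of theorem 8: Each cluster $C$ of the final arrangement contains a marked position, or can be joined to one in its hull by a straight row of at most $|C|$ positions. So $X$ lies in a set $X'$ of $O(L)$ positions in which every component under touching contains a marked position. Such a set is determined by a search from the known marked positions, with one yes/no answer for each position encountered. There are thus $2^{O(L)}$ candidates for $X'$.

*Link* two positions if they have the same nonzero value of $\tau_0$ and are at most $1/\eta$ positions apart in the maximum norm. Call the components under linking *parts*. Let $X''$ consist of the $O(L)$ positions within $1/\eta$ of $X'$.

By (∗), adjacent positions outside $X$ have the same value of $\tau_0$. Hence $\tau_0$ is constant within distance $1/\eta$ of any position outside $X''$. It follows that every part meets $X''$. It also follows that the parts are determined by which positions of $X''$ are nonzero and which pairs in $X''$ are linked. There are therefore $O(L)$ parts, and $2^{O(L)}$ candidates for the system of parts.

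For each candidate, compute a map $\varphi$ from the parts to the large processors and $0$ that minimizes the imbalance of the resulting sketch, and list that sketch. A dynamic program over the processors, whose state is the set of parts already used, does this in polynomial time. For the correct candidate, the listed sketch $\tau$ has $I(\tau)\le I(\tau_0)$.

It remains to rename the labels of $g_1$. Take an integer $0\le j<S/2$. A cell with a large label $p$ receives the label $\varphi(U)$ if it is within $j$ cells, in the maximum norm, of a part $U$ of value $p$. It receives $0$ if there is no such part. Other labels are unchanged. Distinct parts of equal value are more than $S$ cells apart, so this defines a labeling $g$, and $\|g^{\rm lg}-\tau\|\le\|g_1^{\rm lg}-\tau_0\|$.

A newly broken face contains a cell with former label $p$ at distance exactly $j+1$ from $\tau_0^{-1}(p)$. Such a cell is counted in $\|g_1^{\rm lg}-\tau_0\|$, and it serves for only one $j$. For some $j$, at most $crZ/S=c\eta Z$ faces are newly broken. Lemma 10 now gives all three bounds. ∎

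## 5 Traces on Layers

The dynamic program will enumerate the labels on the walls between boxes. This requires a polynomial family of patterns whose approximation errors, summed over all scales, are small. We obtain one by smoothing repeatedly at doubling scales, as in the hierarchical decompositions of Tadmor, Nezzar and Vese [16]. From now on, $s$ ranges over $1,2,4,\dots,S$.

**Lemma 11** *Let $m\in\{1,2\}$, and let $\Lambda$ be a label set of polynomial size. For each $s$ one can list in polynomial time a family $\mathcal F_s$ of functions from the $m$-dimensional cube of side $s$ to $\Lambda$, closed under composition with maps $\Lambda\to\Lambda$, with the following property.*

*Let $h:\mathbb Z^m\to\Lambda$ be constant outside a finite set, and for each $s$ choose a grid of cubes of side $s$. There are functions $h_s$, determined by $h$ and the grids, such that $h_s$ belongs to $\mathcal F_s$ on every cube of its grid and*

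$$\sum_s\|h-h_s\|/s\le c\varepsilon\,b(h).$$

Proof: Put $u_{1/2}=h$. For $s=1,2,4,\dots$, let $u_s$ minimize

$$b(u)+\frac{\|u-u_{s/2}\|}{\varepsilon s}$$

among functions $u$ using only values of $h$. A minimizer exists because the finite values of this expression form a discrete set. Comparison with $u=u_{s/2}$ gives $\|u_s-u_{s/2}\|\le\varepsilon s\bigl(b(u_{s/2})-b(u_s)\bigr)$. Hence $b(u_s)\le b(h)$ and

$$\sum_s\frac{\|h-u_s\|}{s}\le\sum_{s'}\varepsilon\bigl(b(u_{s'/2})-b(u_{s'})\bigr)\sum_{s\ge s'}\frac{s'}{s}\le2\varepsilon\,b(h). \tag{6}$$

Minimality and the triangle inequality also give:

(†) Changing $u_s$ on $v$ cells decreases $b(u_s)$ by at most $v/(\varepsilon s)$.

*The case $m=1$.* Making $u_s$ constant on an interval of $s$ cells shows, by (†), that the interval contains at most $2+1/\varepsilon$ broken faces. Let $\mathcal F_s$ consist of all functions with at most that many, and put $h_s=u_s$.

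*The case $m=2$.* Let $V$ be a square of side $s$. In the same way, the concentric square of side $3s$ contains at most $12s+9s/\varepsilon$ broken faces. So some concentric square $V'$ between the two has at most $c/\varepsilon$ changes of value along its outermost ring of cells.

Call the connected components of the level sets of $u_s$ on $V'$ *regions*. At most $c/\varepsilon$ regions meet the ring. The adjacency graph of the regions is planar, so at least half of them have at most 11 neighbors. Consider such a region that has $v$ cells and misses the ring. It shares at least $4\sqrt v/11$ faces with one neighbor. Giving it that neighbor's value and applying (†) shows that $v\ge(\varepsilon s/3)^2$. There are thus at most $J=c/\varepsilon^2$ regions in all.

Draw the cells as unit squares. The broken faces in $V'$ and the outline of $V'$ form a plane graph of total length at most $cs/\varepsilon$, whose bounded complementary components are the regions. No vertex has degree one, so every component of the graph contains a cycle. By Euler's formula the graph has at most $J$ components.

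Subdivide the grid into *pixels* of side $\rho$, the largest power of two not exceeding $\max\{1,\varepsilon s/L\}$. Then $s/\rho=O(L)$. The closed pixels that meet the graph form a set $\Pi$ of $O(L)$ pixels, with at most $J$ components under touching, inside the square of side $5s$ concentric with $V$.

There are $2^{O(L)}$ sets $\Pi$ with these properties: choose a starting pixel in each component, and search as in §4.4. Each divides $V$ into $O(L)$ sets, namely the single pixels of $\Pi$ in $V$ and the components, under adjacency, of the remaining pixels of $V$. Let $\mathcal F_s$ consist of the functions that take at most $J$ values and, for some such $\Pi$, are constant on each of these sets. This family is closed under composition, and its size is at most $2^{O(L)}|\Lambda|^JJ^{O(L)}$, which is polynomial.

On each pixel, let $h_s$ be a most frequent value of $u_s$. Then $h_s$ belongs to $\mathcal F_s$ on $V$. If $\rho=1$, then $h_s=u_s$. Otherwise lemma 4 gives $\|h_s-u_s\|\le2\varepsilon s\,b(h)/L$. There are at most $cL$ values of $s$, so (6) completes the proof. ∎

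## 6 Small Tiles

### 6.1 Plans

Fix a sketch $\tau$ and a shift $a\in\{0,\dots,S-1\}^d$. The *roots* are the cubes of the grid $a+S\mathbb Z^d$ that intersect a block meeting $\Omega$. Halve each root repeatedly in all coordinates, down to single cells. The roots and all cubes so obtained are the *boxes*.

Each box $Q$ has $M$ labels of its own, called its *pieces*. The *scale* of a piece is the side $s$ of its box. Divide $Q$ into at most $M$ *units*, the subboxes of side $\max\{1,\eta s\}$. A *template* for $Q$ gives each unit either a piece of $Q$ or the value $0$. The *declared size* of a piece is the number of cells the template gives it. Let $\Lambda$ consist of $\bot$, $0$, the processors and the pieces.

Suppose that every box has a template. Those of side $s$ combine into a function $t_s$, which we extend by $0$ outside the roots. Define a vector $w$ by

$$w_{s,k}=s^{d-1}\cdot\#\{\text{pieces of scale }s\text{ given exactly }k\text{ units}\},\qquad1\le k\le M.$$

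It has $D\le cML$ coordinates.

A *grouping* gives each piece of positive declared size either to a small processor whose $s_p$ equals the scale of the piece, or to nobody. Let

$$G(w)=\min_{\text{groupings}}\ \sum_{p\text{ small}}\frac{|(\text{total declared size given to }p)-A_p|}{s_p}.$$

This depends only on $w$. An optimal grouping is found in polynomial time, one scale at a time, by a dynamic program over the processors that records how many pieces of each of the $M$ sizes have been used. A piece of scale $s$ has declared size at most $s^d$, and surplus pieces may be left unused. Therefore

$$G(w')\le G(w)+\|(w-w')_+\|_1, \tag{7}$$

where the subscript $+$ denotes the coordinatewise positive part.

An *inner wall* of side $s$ is the set of faces between two adjacent boxes of side $s$ with the same parent. An *outer wall* is the set of faces between two adjacent roots. Every face inside $\Omega$ lies in exactly one wall. We index the faces of a wall by their *lower* cells, those with the smaller coordinate across the wall.

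**Definition 12** *A* plan *consists of a labeling $g$ of $\Omega$ by large processors, pieces and $0$; a template for every box; and a* trace *$\sigma$ assigning a label to each face of each wall. On an inner wall of side $s$, the trace is a member of $\mathcal F_s$. On an outer wall, it is the value of $\tau$ at the lower cell.*

Let $g^s$ agree with $g$ where $g$ is a piece of scale $s$, and be $0$ elsewhere. The *mismatch* $\mu$ and the *energy* $E$ of a plan are

$$\mu=\frac{\|g^{\rm lg}-\tau\|}{S}+\sum_s\frac{\|g^s-t_s\|}{s},\qquad E=\sum_{xy}\Bigl([g(x)\ne\sigma(xy)]+[g(y)\ne\sigma(xy)]\Bigr)+\lambda\mu .$$

The sum in $E$ runs over the faces inside $\Omega$, and a bracket is 1 if its condition holds and 0 otherwise.

### 6.2 Existence of a Good Plan

**Lemma 13** *For the sketch $\tau$ of theorem 8 and some shift $a$, there is a plan with*

$$E\le\kappa^*+c\varepsilon Z,\qquad G(w)\le c\eta Z,\qquad\|w\|_1\le c\eta^{1-d}Z .$$

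Proof: Let $g$ be the labeling of theorem 8, and let $T_p=g^{-1}(p)$. Then $b(g)\le cZ$. Since $A_p/s_p\le\varepsilon A_p^\beta$ for small $p$, we also have

$$\sum_{p\text{ small}}|T_p|/s_p\le c\varepsilon Z. \tag{8}$$

Choose $a$ uniformly at random.

*The labeling and templates.* Cut each small $T_p$ into *fragments*, its intersections with the boxes of side $s_p$. By (8), the expected number of newly broken faces is at most $c\varepsilon Z$. Each fragment with at least $(\eta s_p)^d$ cells receives its own piece of its box. There are at most $M$ such fragments per box. The other fragments receive $0$. Call this labeling $\tilde g$. On each unit of a box of side $s$, let the template be a most frequent value of $\tilde g^s$.

*The traces.* For each layer of $\mathbb Z^d$, apply lemma 11 to the restriction $h$ of $g$ to that layer, using the grids induced by $a$. Consider an inner wall of side $s$ whose lower cells lie in the layer. If $p$ is small and $s_p>s$, the wall lies inside a single box of side $s_p$. Define the trace to be $h_s$, with each such $p$ replaced by the label of its fragment in that box, or by $0$ if the fragment is empty. This trace belongs to $\mathcal F_s$.

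Call a face $xy$ inside $\Omega$, with lower cell $x$, *wrong* if $\sigma(xy)\ne\tilde g(x)$. A wrong face contributes at most 2 to $E$, and any other face contributes $[\tilde g(x)\ne\tilde g(y)]$. Every wrong face is of one of three kinds.

1. The cell $x$ lies in a small $T_p$, and the face separates two boxes of side $s_p$. By (8), the expected number of these is at most $c\varepsilon Z$.
2. The face is on an outer wall and $g^{\rm lg}(x)\ne\tau(x)$. The expected number is at most $d\|g^{\rm lg}-\tau\|/S\le c\eta Z$.
3. The face is on an inner wall of side $s$ and $h_s(x)\ne h(x)$. A given layer carries the lower cells of walls of side $s$ parallel to it with probability at most $1/s$, even when the coordinates of $a$ along the layer are fixed. Those coordinates determine $h_s$. By lemma 11, the expected number is at most $c\varepsilon\sum_{\text{layers}}b(h)\le c\varepsilon Z$.

Fix a shift for which the newly broken faces and the wrong faces together number at most $c\varepsilon Z$. The total perimeter $H$ of the fragments is then at most $cZ$.

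*The three bounds.* Lemma 4 gives $\|\tilde g^s-t_s\|\le2\eta s\,b(\tilde g^s)$, the left side being zero when units are single cells. Since $\sum_sb(\tilde g^s)\le H$, we obtain $\mu\le c\eta Z$. This proves the bound on $E$.

A fragment labeled $0$, with $v$ cells, has $v/s_p\le\eta v^\beta$, which is at most $\eta$ times its perimeter. Returning each piece to its original processor therefore shows that $G(w)\le c\eta Z+\eta H+2\mu\le c\eta Z$.

Finally, a fragment that received a piece of scale $s$ has perimeter at least $(\eta s)^{d-1}$. Hence $\|w\|_1\le\eta^{1-d}H$. ∎

### 6.3 Optimizing over Plans

**Lemma 14** *Given $\tau$, $a$, and a linear function of $(E,w)$ with rational coefficients, a plan minimizing the function can be found in polynomial time.*

Proof: The vector $w$ is a sum of terms, each determined by the template of one box. The energy is a sum of terms belonging to single cells. The term of a cell depends only on its label, the trace on its faces, and the templates of the boxes containing it.

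Use a dynamic program whose state consists of a box $Q$, the templates of its proper ancestors, and the traces on the at most $2d$ walls containing its facets. A box has at most $(M+1)^M$ templates and at most $cL$ ancestors, and a wall has polynomially many traces. The number of states is therefore polynomial.

At a state, try every template for $Q$ and all traces on the $d2^{d-1}$ walls between its children. These choices determine the states of the children, whose subproblems are then independent. At a single cell, try every template and every permitted label. Different roots are independent because the outer traces are fixed. ∎

## 7 The Approximation Scheme

### 7.1 Meeting the Counts

We need to control all $D$ coordinates of $w$ at once. We first do so with a mixture of plans. We then round one scale at a time, using the familiar fact that a basic solution has few fractional choices (see, *e.g.*, [12]). The value of $S$ was chosen to make this rounding cheap.

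**Lemma 15** *Given $\tau$, $a$, and a rational vector $w^\circ$, suppose that some plan has $E\le E_0$ and $w\ge w^\circ$. Then one can find in polynomial time a labeling $g$ and templates, as in definition 12, with*

$$\kappa(g)+\lambda\mu\le E_0+c\varepsilon Z,\qquad\|(w^\circ-w)_+\|_1\le c\eta Z .$$

Proof: Among probability distributions on plans, minimize the expected energy subject to the expected vector being at least $w^\circ$. The dual of this linear program has $D+1$ variables, and lemma 14 is a separation oracle for it. The ellipsoid method therefore gives, in polynomial time, an optimal distribution supported on polynomially many plans [9, Chapter 6]. Its expected energy is at most $E_0$.

For a labeling with templates, and a box $Q$ of side $s$, define $E_Q$ as the sum of:

* the number of broken faces inside $Q\cap\Omega$;
* the terms $[g(x)\ne\sigma(xy)]$ of $E$ with $x\in Q$ and $xy$ on an outer wall;
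* the contributions of the cells of $Q$ to $\lambda\|g^{\rm lg}-\tau\|/S$, and to $\lambda\|g^{s'}-t_{s'}\|/s'$ for all $s'\le s$.

Let $w_Q$ be the contribution to $w$ of the templates of $Q$ and its descendants. Both $E_Q$ and $w_Q$ depend only on the labels and templates within $Q$. The triangle inequality on outer walls gives $\kappa(g)+\lambda\mu\le\sum_{\text{roots}}E_Q$. For a plan, the triangle inequality on inner walls gives $\sum_{\text{roots}}E_Q\le E$.

With $Q'$ ranging over the children of $Q$ (none, if $Q$ is a cell), we also have

$$0\le E_Q-\sum_{Q'}E_{Q'}\le c\lambda s^{d-1},\qquad\Bigl\|w_Q-\sum_{Q'}w_{Q'}\Bigr\|_1\le Ms^{d-1}. \tag{9}$$

We process the sides $s=S,S/2,\dots,1$, keeping a collection of *open* boxes of side $s$, each with its own distribution on the plans found above. Initially all roots are open, with the optimal distribution.

At each stage, consider the linear system requiring that each open box have a probability distribution, and that the sums over open boxes of the expectations of $E_Q$ and $w_Q$ keep their current values. It has one equation per box and $D+1$ further equations. Pass to a basic feasible solution. At most $D+1$ boxes then use more than one plan.

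*Close* each box that uses a single plan, by adopting that plan's labels and templates within it. *Split* each remaining box, by giving it the zero template and opening its children with its distribution. A split cell receives the label $0$, or $\bot$ if it is outside $\Omega$.

The sum of $s^{d-1}$ over all split boxes is at most

$$2(D+1)S^{d-1}\le c\eta Z/M .$$

By the first inequality in (9), the values $E_Q$ of the closed boxes sum to at most $E_0$. Applying the second to the final labels and templates gives $\sum_{\text{roots}}E_Q\le E_0+c\lambda\eta Z\le E_0+c\varepsilon Z$. By the third, the final vector differs from the initial expected vector by at most $c\eta Z$ in the $\ell_1$ norm. ∎

### 7.2 The Algorithm

A *target* is a nonnegative vector $w^\circ$ whose $D$ coordinates are multiples of $\eta Z/D$, and whose norm obeys the bound on $\|w\|_1$ in lemma 13. There are $\binom{O(D)}{D}=2^{O(L)}$ targets.

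For every sketch listed in theorem 8, every shift and every target, perform the following steps.

1. Apply lemma 15, skipping this choice if the linear program is infeasible.
2. Compute an optimal grouping for the resulting templates. Replace each piece in $g$ by its processor, or by $0$ if it has none. Call this labeling $\hat g$.
3. Convert $\hat g$ into an assignment by lemma 6.

Return the best assignment found.

Proof of theorem 1: There are polynomially many choices, and each takes polynomial time. Consider the sketch and shift of lemma 13. Let $w^*$ be the vector of the plan given there, and round it down to a target $w^\circ$, so that $\|w^*-w^\circ\|_1\le\eta Z$. For this choice, step 1 gives

$$\kappa(g)+\lambda\mu\le\kappa^*+c\varepsilon Z,\qquad\|(w^*-w)_+\|_1\le c\eta Z .$$

By (7), $G(w)\le c\eta Z$.

Step 2 merges labels, so $\kappa(\hat g)\le\kappa(g)$. A cell counted in $\|g^{\rm lg}-\tau\|$ or $\|g^s-t_s\|$ changes the actual sizes of at most two labels from their sketched or declared sizes, by one each. Therefore

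$$\Delta(\hat g)\le I(\tau)/S+G(w)+2\mu\le2\mu+c\eta Z .$$

By lemma 6, step 3 produces an assignment with

$$\kappa\le\kappa(g)+\lambda\mu+c\lambda\eta Z+c\varepsilon Z\le\kappa^*+c\varepsilon Z .$$

This is (1). ∎

Proof of corollary 2: If the algorithm returns the value $\mathcal C$, then $\mathcal C/(1+\varepsilon)$ is the required lower bound. If $B\le(1-\delta)2dW$, then $\kappa^*=(\mathcal C^*-B)/2\ge\delta dW$, and so $B+W\le3\kappa^*/\delta$. Apply theorem 1 with accuracy $\varepsilon\delta/3$. ∎

### 7.3 Higher Dimensions

**Theorem 16** *For fixed $d\ge4$ and $\varepsilon>0$, the guarantees of theorem 1 can be achieved in time $\exp(O(\log^dn))$.*

Proof: The restriction $d\le3$ was used only in lemma 11. For $m=d-1$, let $\mathcal F_s$ consist of all functions constant on the $m$-dimensional pixels of side $\rho$, and let $h_s$ be a most frequent value of $h$ on each pixel. Lemma 4 gives the required error bound. The family now has size $|\Lambda|^{O(L^{d-1})}=\exp(O(L^d))$, and the running time is polynomial in $n$ and this size. ∎

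## 8 Conclusions and Future Work

In two and three dimensions, the total perimeter can be minimized to any fixed relative accuracy in polynomial time, for every domain and every choice of exact loads. The same computation gives an equally accurate lower bound.

The degree of the polynomial is very large, so the scheme settles the approximability of the problem without being a practical method. It is open whether a running time of the form $f(\varepsilon)\,n^{k}$, with $k$ independent of $\varepsilon$, is possible. It is also open whether polynomial time suffices for $d\ge4$, where the description of traces is the only part of our argument that is not polynomial. Finally, both the rearrangement and the load repair may disconnect tiles, so requiring connected tiles would call for different methods.
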